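# Limits of Thresholding under Personalized δ in Euclidean Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents have different privacy requirements, a simple option is to discard the strictest agents and give the others one common guarantee. Cyffers and Ziani showed that, for scalar mean estimation under pure differential privacy, this loses at most a factor $m^2$ against the best affine estimator when there are $m$ privacy levels. They asked what happens under approximate differential privacy. We study this question for $n$ i.i.d. records in the Euclidean unit ball of $\mathbb R^d$, with budgets $\varepsilon_i\le1$ and $\delta_i\le n^{-2}$. When all agents share the same $\varepsilon$, the factor $m^2$ still holds against affine estimators. Against the optimal estimator, however, the worst-case loss is $\Theta(\sqrt{n/\log n})$, and it is attained in dimension $d=n$ with only two values of $\delta$. The reason is that a few agents who accept $\delta>0$ can reduce the noise needed for all those who insist on $\delta=0$, even when they are too few to support an accurate release of their own. We determine the minimax risk up to universal constants whenever the $\varepsilon_i$ are equal or $\sum_i\varepsilon_i^2\le d$. The results are information-theoretic: we do not give an efficient implementation.

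## 1 Introduction

A differential privacy (DP) guarantee [1, 2] is usually stated as a pair $(\varepsilon,\delta)$, and the agents in a dataset need not agree on either number. A learner can respond with a mechanism tailored to each agent. A simpler response is *thresholding*: pick one guarantee, keep the agents who accept it, and run an ordinary private algorithm on their data.

Cyffers and Ziani [3] measured what thresholding gives up when estimating a bounded scalar mean under pure DP. Its mean-squared error is within a factor $4$ of the best affine estimator for two privacy levels. For $m$ levels and $n$ agents, the factor is at most $\min\{m^2,(1+\log_2n)^2\}$. They suggest that the number of levels may also control the gap under approximate DP, and they conjecture that similar conclusions hold for other tasks.

We examine how far these bounds extend by personalizing the second parameter. Suppose that all agents have the same $\varepsilon\le 1$, that $k$ of them accept a small $\delta>0$, and that the rest require $\delta=0$. For data in the unit ball of $\mathbb R^d$, thresholding offers two choices. Keeping everyone costs a squared error of order $d^2/(n\varepsilon)^2$ in noise. Keeping the $k$ tolerant agents and adding Gaussian noise costs $d\ln(1/\delta)/(k\varepsilon)^2$. Averaging the two estimates gains only a constant factor.

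We show that one can instead achieve a privacy cost of order
$$
\frac{d\ln(1/\delta)}{nk\,\varepsilon^2}.
$$
This is the geometric mean of the costs of the Gaussian mechanism on $k$ agents and on $n$ agents, although $n-k$ of the agents receive pure DP. For example, let $\varepsilon=1$ and $d=n$, and let about $\sqrt{n\log n}$ agents accept $\delta=n^{-2}$. Every threshold estimator then has constant risk, while the optimal risk is of order $\sqrt{\log n/n}$.

**Summary of contributions.** All results concern i.i.d. data in the Euclidean unit ball, with $\varepsilon_i\le1$ and $\delta_i\le n^{-2}$.

- **Affine estimators (Section 4).** For a common $\varepsilon$, the bounds of [3] extend to personalized $\delta$, in every dimension and for every additive noise distribution. A comparison with affine estimators therefore cannot reveal the gain above.

- **Optimal risk (Section 5).** We give an estimator and a lower bound for general budgets $(\varepsilon_i,\delta_i)$. They match up to universal constants if the $\varepsilon_i$ are equal, or if $\sum_i\varepsilon_i^2\le d$. For a common $\varepsilon$ and $\delta_1\ge\dots\ge\delta_n$, the minimax risk is of order
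$$
\min\left\{1,\ \frac1n+\frac{d}{n^2\varepsilon^2}\min\Big\{d,\ \min_k\frac nk\ln\frac1{\delta_k}\Big\}\right\}.
$$

- **Largest gain (Section 6).** For a common $\varepsilon$, we find the largest gain over thresholding, up to universal constants, for every $n$, $d$, $\varepsilon$ and range of $\delta$. Two levels always suffice to attain it. Its maximum over all parameters other than $n$ is $\Theta(\sqrt{n/\log n})$.

**Related Work.** Heterogeneous DP goes back to [4, 5, 6]. For bounded scalar means under pure DP, affine estimators are minimax optimal up to constants [7]; see also [8], and [9] for Gaussian data. The closest work is [3], from which we take the question and the thresholding baseline. Budgets $(\varepsilon_j,\delta_j)$ that vary across servers appear in federated estimation [10]. There each server privatizes its own data, whereas our estimator processes all groups jointly. To our knowledge, the optimal dependence on personalized $\delta_i$ in the central model has not been determined before.

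With a single budget, the dependence on dimension is known under pure DP [11] and approximate DP [12]. Steinke and Ullman [13] obtained the sharp dependence on $\log(1/\delta)$ by combining fingerprinting with group privacy. Our lower bound adapts their idea to i.i.d. data and unequal budgets. Purification [14] converts approximate DP into pure DP by post-processing, but it needs $\log(1/\delta)$ to be at least of order $d$, so it does not give our gain.

A small public sample is known to help private learning and estimation [15, 16]. For Euclidean mean estimation, [17, 18] identify regimes in which it gives no improvement over discarding the private data or treating all data as private. Our tolerant agents also serve as auxiliary data, but their records must remain private.

Our estimator combines the exponential mechanism [19] with propose-test-release [20], as was done in [21] for a different purpose. Truncated directional means appear in robust estimation [22], and direction-based scores appear in private estimation [23]. The new ingredient is a score that is purely private for most agents and whose dependence on the auxiliary records is almost invisible in total variation.

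## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. A dataset is $D=(x_1,\dots,x_n)\in\mathbb B^n$. Budgets are public and do not depend on the data.

**Definition 1 (Heterogeneous approximate DP).** A mechanism $\mathcal M$ *satisfies the budgets* $(\varepsilon_i,\delta_i)_{i\le n}$ if
$$
\mathbb P(\mathcal M(D)\in E)\le e^{\varepsilon_i}\,\mathbb P(\mathcal M(D')\in E)+\delta_i
$$
for every $i$, every measurable $E$, and all $D,D'$ that differ only in record $i$. When all budgets equal $(\varepsilon,\delta)$, this is $(\varepsilon,\delta)$-DP.

We write $A\asymp B$ when the ratio lies between two positive universal constants. The distribution $\operatorname{Lap}(b)$ has density $e^{-|t|/b}/(2b)$. The function $\operatorname{clip}_a$ truncates a real number to $[-a,a]$. We denote the standard normal density by $\varphi$ and its upper tail by $\bar\Phi$.

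We use the following form of the Gaussian isoperimetric inequality [24].

**Fact 1.** Let $Z\sim N(0,\sigma^2I_d)$, and let $F\subseteq\mathbb R^d$ be closed with $\mathbb P(Z\notin F)\le\bar\Phi(a)$. Then $\mathbb P(\operatorname{dist}(Z,F)>\sigma t)\le\bar\Phi(a+t)$ for all $t\ge0$.

## 3 Model

Throughout the paper, $n\ge2$, $d\ge1$, and
$$
0<\varepsilon_i\le1,\qquad n^{-2}\ge\delta_1\ge\dots\ge\delta_n\ge0. \tag{1}
$$
Agents are thus ordered from the most to the least tolerant in $\delta$. We set
$$
L_k=\ln\frac1{\delta_k},\qquad s_k=\sum_{i\le k}\varepsilon_i,\qquad s=s_n,\qquad q=\sum_{i\le n}\varepsilon_i^2,
$$
with $L_k=\infty$ when $\delta_k=0$. By (1), $L_k\ge2\ln n>1$.

### 3.1 Mean estimation problem

The records are drawn i.i.d. from an unknown distribution $P$ on $\mathbb B$ with mean $\mu_P$. The *risk* of $\mathcal M$ is $\sup_P\mathbb E\|\mathcal M(D)-\mu_P\|^2$. We write $\mathrm{MSE}_{\rm opt}$ for the infimum of the risk over all mechanisms that satisfy the budgets.

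### 3.2 Affine estimators

An *affine estimator* outputs $\sum_iw_ix_i+Z$, where $w_i\ge0$, $\sum_iw_i=1$, and $Z$ is independent of the data. We allow any distribution for $Z$. The total variance of a distribution on $\mathbb B$ is at most $1$, and this value is attained, so the risk is
$$
\sum_iw_i^2+\mathbb E\|Z\|^2. \tag{2}
$$
We write $\mathrm{MSE}_{\rm aff}$ for the infimum over affine estimators that satisfy the budgets.

### 3.3 Threshold estimators

**Definition 2.** A *threshold estimator* chooses a nonempty set $S$ of agents from the budgets and discards the others. It then runs an arbitrary $(\min_{i\in S}\varepsilon_i,\ \min_{i\in S}\delta_i)$-DP mechanism on the retained records. We write $\mathrm{MSE}_{\rm thr}$ for the infimum of the risk over such estimators.

The baseline of [3] uses a noisy average of the retained records. Allowing any mechanism strengthens our lower bounds on $\mathrm{MSE}_{\rm thr}$. The *gain* from personalization is $\mathrm{MSE}_{\rm thr}/\mathrm{MSE}_{\rm opt}$.

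## 4 A warm-up: affine estimators

The comparison made in [3] survives the personalization of $\delta$. Let $H_n=\sum_{j\le n}1/j$.

**Theorem 1.** If the $\varepsilon_i$ are equal and the $\delta_i$ take $m$ distinct values, then
$$
\mathrm{MSE}_{\rm thr}\le\min\{m,H_n\}^2\;\mathrm{MSE}_{\rm aff}.
$$

The proof, in Appendix A, applies the pigeonhole and harmonic-sum arguments of [3] to the weights and then reuses the noise of the affine estimator. With two levels, any gain above $4$ must therefore come from a different kind of mechanism.

## 5 Optimal risk for general budgets

The values $\delta_i$ enter our bounds through one number,
$$
\Lambda=\min\Big\{d,\ \min_{k\le n}\frac{s}{s_k}L_k\Big\}\in[1,d].
$$
For identical budgets, $\Lambda=\min\{d,\ln(1/\delta)\}$. In general, a tolerant group can supply its own value of $\ln(1/\delta)$ to the whole population, divided by its share of the total budget $s$.

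**Theorem 2.** There are universal constants $c,C>0$ such that, for all budgets satisfying (1),
$$
c\,\min\Big\{1,\ \frac1n+\frac{d\Lambda}{s^2}\Big\}\ \le\ \mathrm{MSE}_{\rm opt}\ \le\ C\,\min\Big\{1,\ \frac q{s^2}+\frac{d\Lambda}{s^2}\Big\}.
$$
The two sides agree up to universal constants if the $\varepsilon_i$ are equal or if $q\le d$. In particular, they agree for all such budgets when $d\ge n$.

### 5.1 The estimator

Fix $k$ with $\delta_k>0$. We call the first $k$ records *hints*. Write $\delta=\delta_k$ and $L=L_k$, and set
$$
w_i=\frac{\varepsilon_i}s,\qquad \bar x_D=\sum_iw_ix_i,\qquad r=\frac{400L}{s_k},\qquad\sigma^2=\frac{40r}{s}.
$$

We would like to sample from $G_D=N(\bar x_D,\sigma^2I_d)$, which is not purely private. Its density is proportional to $\exp(-\|y-\bar x_D\|^2/2\sigma^2)$, and
$$
\tfrac12\|y-\bar x_D\|^2=\sup_{\lambda\in\mathbb R^d}\Big\{\langle\lambda,y\rangle-\tfrac12\|\lambda\|^2-\sum_iw_i\langle\lambda,x_i\rangle\Big\}.
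$$
Clipping each term $\langle\lambda,x_i\rangle$ bounds the influence of each agent. It can also create new maximizers $\lambda$, in directions where many records are clipped. We use the hints to exclude those directions. Define
$$
K_D=\{\lambda:\ |\langle\lambda,x_j\rangle|\le r\ \text{ for all }j\le k\},
$$
$$
V_D(y)=\sup_{\lambda\in K_D}\Big\{\langle\lambda,y\rangle-\tfrac12\|\lambda\|^2-\sum_{i\le n}w_i\operatorname{clip}_{5r}\langle\lambda,x_i\rangle\Big\}.
$$
Let $Q_D$ be the distribution on $\mathbb R^d$ with density proportional to $e^{-V_D(y)/\sigma^2}$.

The next condition says that the hints miss no direction in which the dataset is large.

**Definition 3.** A dataset $D$ is *covered* if every $u\in\mathbb R^d$ with $\max_{j\le k}|\langle u,x_j\rangle|\le2r$ satisfies
$$
\sum_{i\le n}w_i\big(|\langle u,x_i\rangle|-4r\big)_+\le\tfrac12\|u\|^2 .
$$

Measure the distance between datasets by $d_\varepsilon(D,\tilde D)=\sum_{i:\,x_i\ne\tilde x_i}\varepsilon_i$, and let
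$$
\Delta(D)=\min\Big\{6L,\ \inf_{\tilde D\text{ not covered}}d_\varepsilon(D,\tilde D)\Big\}.
$$
The level sets of $\Delta$ are semialgebraic, so $\Delta$ is measurable.

**Definition 4 (Estimator $\mathcal M_k$).** If $\Delta(D)+\operatorname{Lap}(2)>3L$, draw $Y\sim Q_D$ and output $\Pi(Y)$. Otherwise, output $0$.

**Theorem 3.** Assume (1) and $\delta_k>0$. The estimator $\mathcal M_k$ gives the guarantee $(\varepsilon_i,\delta_k)$ to each agent $i\le k$, and the guarantee $(\varepsilon_i,0)$ to each agent $i>k$. Its risk is at most
$$
\frac{7q}{s^2}+16000\,\frac{dL_k}{s\,s_k}.
$$

*Proof sketch.* The full proof is in Appendix B. An agent $i>k$ affects $V_D$ only through one clipped term, which gives pure DP.

A hint can change $K_D$, and hence the tails of $Q_D$, drastically. However, if $D$ is covered, then $V_D(y)$ equals $\frac12\|y-\bar x_D\|^2$ on a set of Gaussian probability at least $1-\delta^4$. Fact 1 shows that $Q_D$ also has little mass outside this set. Hence $Q_D$ is within $2\delta^4$ of $G_D$ in total variation, and the hints are protected as in the Gaussian mechanism.

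Finally, a compression argument shows that an i.i.d. dataset is typically far from every uncovered dataset, so the test passes. ∎

### 5.2 The lower bound

*Proof sketch of the lower bound in Theorem 2.* The full proof is in Appendix C. We use a distribution with about $\sqrt{d/\Lambda}$ unknown atoms, each of mass about $\Lambda/s$. The remaining mass is at the origin.

To move one atom, we change the agents' distributions one at a time, starting with the most tolerant. In this order, $\delta_i$ is amplified only by the budgets of the agents preceding $i$. The definition of $\Lambda$ keeps that amplification small. The estimator is thus private with respect to each atom, with multiplicative parameter $O(\Lambda)$.

Fingerprinting then shows that the average of the atoms cannot be estimated accurately. The atoms have total mass about $\sqrt{d\Lambda}/s$, and the risk is at least of the order of its square. ∎

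## 6 Limits of thresholding

In this section all agents have the same $\varepsilon$. Define
$$
R=\frac1n+\frac{d\Lambda}{n^2\varepsilon^2},\qquad R_j=\frac1j+\frac{d\min\{d,L_j\}}{j^2\varepsilon^2}.
$$
Applying Theorem 2 to the whole population and to each retained set gives (see Appendix D)
$$
\mathrm{MSE}_{\rm opt}\asymp\min\{1,R\},\qquad \mathrm{MSE}_{\rm thr}\asymp\min\{1,R_1,\dots,R_n\}. \tag{3}
$$

**Example 1.** Let $d=n$, $\varepsilon=1$ and $k=\lceil\sqrt{2n\ln n}\rceil$. Give $k$ agents the value $\delta=n^{-2}$ and the others $\delta=0$.

For $j\le k$ we have $R_j\ge 2n\ln n/k^2\ge1/4$. For $j>k$ we have $R_j\ge n^2/j^2\ge1$. On the other hand, $\Lambda=2n\ln n/k\asymp\sqrt{n\ln n}$. Hence
$$
\mathrm{MSE}_{\rm thr}\asymp1,\qquad\mathrm{MSE}_{\rm opt}\asymp\sqrt{\frac{\ln n}n}.
$$
Thresholding is within a constant factor of ignoring the data, while the optimal estimator is consistent. By Theorem 1, affine estimators also have risk $\Omega(1)$.

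The next theorem shows that this example is extremal and identifies all regimes with a large gain.

**Theorem 4.** Fix $n\ge2$, $d\ge1$, $\varepsilon\in(0,1]$ and $0\le\delta_-\le\delta_+\le n^{-2}$ with $\delta_+>0$. Put $L_+=\ln(1/\delta_+)$, $\ell=\min\{d,\ln(1/\delta_-)\}$, and
$$
\Gamma=\min\left\{\sqrt{\frac{\ell}{L_+}},\ \ \frac{n\varepsilon}{\sqrt{dL_+}},\ \ \frac{d\ell}{n\varepsilon^2}\right\}.
$$
Over all budgets with $\varepsilon_i=\varepsilon$ and $\delta_i\in[\delta_-,\delta_+]$,
$$
\sup\frac{\mathrm{MSE}_{\rm thr}}{\mathrm{MSE}_{\rm opt}}\asymp1+\Gamma .
$$
This order is attained with $\delta_i\in\{\delta_-,\delta_+\}$. For fixed $n$, the supremum over $d,\varepsilon,\delta_-,\delta_+$ is $\Theta(\sqrt{n/\ln n})$.

*Proof sketch.* The full proof is in Appendix D. Suppose that the optimal estimator uses a fraction $1/x$ of the agents as hints. Keeping only those agents loses at most a factor of order $x$. Keeping everyone loses at most a factor of order $\ell/(xL_+)$. Balancing these gives the first term of $\Gamma$. The second term arises because outputting $0$ has risk at most $1$. The third arises because every estimator has risk $\Omega(1/n)$. A two-level profile with $x\approx\Gamma$ attains the bound. ∎

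Large gains also occur when thresholding is accurate. Take $\varepsilon=1$, $d=\lceil n^{3/4}\rceil$, $\delta_+=n^{-2}$ and $\delta_-=0$. Thresholding then has risk $O(n^{-1/2})$, and the gain can still be of order $n^{3/8}/\sqrt{\ln n}$.

## 7 Discussion

The bounds of [3] concern scalar data and pure DP, and our results do not contradict them. Theorem 4 also identifies where their message persists. With a common $\varepsilon$, the gain is bounded by a constant if $d=O(\log n)$, or if all the $\ln(1/\delta_i)$ are within a constant factor of each other. A large gain needs both high dimension and very different values of $\delta$, as when some agents require pure DP.

Three limitations remain. First, we do not know how to compute $\Delta$ or sample from $Q_D$ efficiently, and we have not optimized constants. Second, the bounds of Theorem 2 need not match when the $\varepsilon_i$ are very unequal and $q$ is much larger than $d\Lambda$. Third, as in [3], accuracy relies on all agents having the same data distribution. The privacy guarantees hold for every dataset.

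## 8 Conclusion

For Euclidean mean estimation under approximate DP, the number of privacy levels does not control the value of personalization. With a common $\varepsilon\le1$ and all $\delta_i\le n^{-2}$, two levels can give a gain of order $\sqrt{n/\log n}$, and no number of levels gives more. Affine estimators gain at most a factor $4$ on the same two-level instances. The larger gain comes from using the tolerant agents' records to shape the noise that protects the others.

## Appendix A. Proof of Theorem 1

Fix an affine estimator with weights $w$ and noise $Z$ that satisfies the budgets. Call $t\ge0$ *admissible for* $\delta$ if the one-record mechanism $x\mapsto tx+Z$ is $(\varepsilon,\delta)$-DP on $\mathbb B$. Then $w_i$ is admissible for $\delta_i$. So is every $t\in[0,w_i]$, because $t\mathbb B\subseteq w_i\mathbb B$.

For each $K\in\{m,H_n\}$, we find a set $S$ and a number $t$, admissible for $\min_{i\in S}\delta_i$, such that
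$$
t|S|\ge1/K,\qquad\sum_iw_i^2\ge t^2|S|.
$$

- For $K=m$, let $S$ be a privacy level of total weight at least $1/m$, and let $t$ be its average weight. Some weight in $S$ is at least $t$, so $t$ is admissible. The second inequality is Cauchy–Schwarz.
- For $K=H_n$, let $w_{(j)}$ be the $j$-th largest weight. Since the weights sum to $1$, some $j$ has $jw_{(j)}\ge1/H_n$. Let $S$ index the $j$ largest weights, and let $t=w_{(j)}$.

The output $(t\sum_{i\in S}x_i+Z)/(t|S|)$ is a threshold estimator. By (2), its risk is
$$
\frac{t^2|S|+\mathbb E\|Z\|^2}{(t|S|)^2}\le K^2\Big(\sum_iw_i^2+\mathbb E\|Z\|^2\Big).
$$
Taking the infimum over affine estimators proves the theorem. ∎

## Appendix B. Proof of Theorem 3

We use the notation of Section 5.1 and put $b=r/\sigma$ and $\beta=\delta^4$. The parameter choices and (1) give
$$
b^2=\frac{rs}{40}\ge10L,\qquad s\sigma=40b,\qquad ne^{-b^2/2}\le\beta,\qquad7\beta\le\delta\le\tfrac14. \tag{4}
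$$

### B.1 Covered datasets give an almost Gaussian output

**Lemma 1.** The distribution $Q_D$ is well defined for every $D$. If $D$ is covered, then $\mathrm{TV}(Q_D,G_D)\le2\beta$.

*Proof.* The function $V_D$ is finite and convex, hence continuous. Define
$$
F=\{z:\ |\langle z,x_i\rangle|\le r\text{ for all }i\le n\}\subseteq K_D,\qquad
\psi(\lambda)=\sum_iw_i\big(\langle\lambda,x_i\rangle-\operatorname{clip}_{5r}\langle\lambda,x_i\rangle\big).
$$
Completing the square gives
$$
V_D(\bar x_D+z)=\tfrac12\|z\|^2+\sup_{\lambda\in K_D}\big\{\psi(\lambda)-\tfrac12\|\lambda-z\|^2\big\}. \tag{5}
$$
Since $\psi$ vanishes on $F$,
$$
V_D(\bar x_D+z)\ge\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,F)^2. \tag{6}
$$

Let $f(z)=(2\pi\sigma^2)^{-d/2}e^{-V_D(\bar x_D+z)/\sigma^2}$ and $Z\sim N(0,\sigma^2I_d)$. A union bound and (4) give $\mathbb P(Z\notin F)\le ne^{-b^2/2}\le\beta$. Choose $a$ with $\bar\Phi(a)=\beta$. Then $a\ge1$, because $\beta\le1/256$.

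By Fact 1, $\operatorname{dist}(Z,F)/\sigma$ is stochastically dominated by $(g-a)_+$, where $g$ is standard normal. The function $t\mapsto e^{t^2/2}\mathbf 1\{t>0\}$ is nondecreasing on $[0,\infty)$. Therefore (6) yields
$$
\int_{F^c}f\le\mathbb E\Big[e^{\operatorname{dist}(Z,F)^2/2\sigma^2}\mathbf 1\{Z\notin F\}\Big]\le\int_0^\infty e^{t^2/2}\varphi(a+t)\,dt=\frac{\varphi(a)}a\le2\beta .
$$
The last step uses the standard bound $\bar\Phi(a)\ge a\varphi(a)/(1+a^2)$. On $F$, inequality (6) bounds $f$ by the Gaussian density. So $f$ is positive and integrable, and $Q_D$ is well defined.

Now suppose that $D$ is covered. Let $z\in F$, $\lambda\in K_D$ and $u=\lambda-z$. Then $|\langle u,x_j\rangle|\le2r$ for all $j\le k$, so
$$
\psi(\lambda)\le\sum_iw_i\big(|\langle\lambda,x_i\rangle|-5r\big)_+\le\sum_iw_i\big(|\langle u,x_i\rangle|-4r\big)_+\le\tfrac12\|u\|^2 .
$$
The supremum in (5) is therefore $0$, attained at $\lambda=z$. Hence $f$ equals the Gaussian density on $F$.

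Write $p=\int_Ff\ge1-\beta$ and $p'=\int_{F^c}f\le2\beta$. The minimum of the densities of $Q_D$ and $G_D$ has integral at least $p/\max\{1,p+p'\}\ge1-2\beta$. ∎

### B.2 Random datasets are robustly covered

**Lemma 2.** For every $P$, a dataset $D\sim P^n$ has $\Delta(D)=6L$ with probability at least $1-\delta$.

*Proof.* For $S\subseteq[n]$, write $\varepsilon(S)=\sum_{i\in S}\varepsilon_i$.

*Step 1: the hints represent every set with a short description.* For a sequence $I=((i_1,\xi_1),\dots,(i_h,\xi_h))$ in $[n]\times\{\pm1\}$, define
$$
v_I=\sum_{t\le h}\xi_tx_{i_t},\qquad S_I=\{i:\ |\langle v_I,x_i\rangle|>3\},\qquad W_I=\frac{s_k}{4s}\,\varepsilon(S_I)-\varepsilon(S_I\cap[k]).
$$
Fix $I$ and condition on the records that it indexes. These records contribute at most $h/4$ to $W_I$. The other indices belong to $S_I$ independently, with a common probability $p$. Their factors in $\mathbb E e^{W_I}$ are bounded as follows.

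- An index $i>k$ contributes $1+p(e^{s_k\varepsilon_i/(4s)}-1)\le\exp\big(ps_k\varepsilon_i/(2s)\big)$.
- An index $i\le k$ contributes at most $1+p(e^{-3\varepsilon_i/4}-1)\le\exp(-p\varepsilon_i/2)$. Here we use $1-e^{-3t/4}\ge t/2$ on $[0,1]$.

The hints not indexed by $I$ have total budget at least $s_k-h$. Hence
$$
\mathbb Ee^{W_I}\le\exp\Big(\frac h4+\frac{ps_k}2-\frac{p(s_k-h)}2\Big)\le e^h\le e^{hL}.
$$
Markov's inequality gives $\mathbb P(W_I>4hL)\le e^{-3hL}$. There are $(2n)^h\le e^{hL}$ sequences of length $h$, and $\sum_{h\ge1}e^{-2hL}\le\delta$. So with probability at least $1-\delta$, every sequence $I$, of every length $h$, satisfies
$$
\frac{\varepsilon(S_I)}s\le\frac4{s_k}\big(\varepsilon(S_I\cap[k])+4hL\big). \tag{7}
$$
For $h=0$ this is trivial, since $S_I$ is empty. We assume (7) from now on.

*Step 2: every direction has a short description.* This is the perceptron covering argument [25]. For any $u$ and any $\theta>0$, there is a sequence $I$ of length $h\le\|u\|^2/\theta^2$ with
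$$
|\langle u-\theta v_I,x_i\rangle|\le\theta\quad\text{for all }i\le n. \tag{8}
$$
To construct it, start with the residual $u$. While some $x_i$ has inner product greater than $\theta$ in absolute value with the residual, subtract $\theta\xi x_i$, where $\xi$ is the sign of that inner product. Each step lowers the squared norm of the residual by at least $\theta^2$. The process therefore stops within $\|u\|^2/\theta^2$ steps.

*Step 3: nearby datasets are covered.* Let $d_\varepsilon(D,\tilde D)\le6L$, and let $u$ satisfy $|\langle u,\tilde x_j\rangle|\le2r$ for all $j\le k$. Fix $t\ge4r$, and apply Step 2 to the original dataset $D$ with $\theta=t/4$. By (8),
$$
\{i:|\langle u,x_i\rangle|>t\}\subseteq S_I\subseteq\{i:|\langle u,x_i\rangle|>t/2\}.
$$
Since $t/2\ge2r$, every hint in $S_I$ must have been modified in $\tilde D$. Thus $\varepsilon(S_I\cap[k])\le6L$. We count the modified records separately and apply (7) with $h\le16\|u\|^2/t^2$:
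$$
\sum_iw_i\mathbf 1\{|\langle u,\tilde x_i\rangle|>t\}\le\frac{6L}s+\frac{\varepsilon(S_I)}s\le\frac L{s_k}\Big(30+\frac{256\|u\|^2}{t^2}\Big).
$$
The left side vanishes when $t\ge\|u\|$. It is therefore at most $286L\|u\|^2/(s_kt^2)$ for every $t\ge4r$. Integrating over $t\ge4r$ gives
$$
\sum_iw_i\big(|\langle u,\tilde x_i\rangle|-4r\big)_+\le\frac{286L}{4rs_k}\|u\|^2\le\tfrac12\|u\|^2 .
$$
So $\tilde D$ is covered, and $\Delta(D)=6L$. ∎

### B.3 Privacy

Let $D$ and $D'$ differ only in record $i$, and let $\tau_D$ be the probability that the test passes on $D$. The triangle inequality gives $|\Delta(D)-\Delta(D')|\le\varepsilon_i$. Hence
$$
\tau_D\le e^{\varepsilon_i/2}\tau_{D'},\qquad1-\tau_D\le e^{\varepsilon_i/2}(1-\tau_{D'}). \tag{9}
$$
Projection is post-processing, so we analyze the output before projection. It lies in a set $E$ with probability
$$
(1-\tau_D)\mathbf 1\{0\in E\}+\tau_DQ_D(E). \tag{10}
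$$

**Case 1: $i>k$.** Here $K_D=K_{D'}$, so $|V_D-V_{D'}|\le10rw_i$ everywhere. Including the normalizing constants,
$$
Q_D(E)\le e^{20rw_i/\sigma^2}Q_{D'}(E)=e^{\varepsilon_i/2}Q_{D'}(E).
$$
With (9) and (10), this gives the guarantee $(\varepsilon_i,0)$. This case does not require either dataset to be covered.

**Case 2: $i\le k$ and $\Delta(D)\le1$.** Here $\tau_D\le\frac12e^{-(3L-1)/2}\le\delta$. The second term of (10) is thus at most $\delta$, and (9) controls the first.

**Case 3: $i\le k$ and $\Delta(D)>1$.** Since $\varepsilon_i\le1$, both $D$ and $D'$ are covered. By (4),
$$
\eta:=\frac{\|\bar x_D-\bar x_{D'}\|}\sigma\le\frac{2\varepsilon_i}{s\sigma}=\frac{\varepsilon_i}{20b}.
$$
Under $G_D$, the log-likelihood ratio of $G_D$ to $G_{D'}$ is distributed as $\eta^2/2+\eta g$, with $g$ standard normal. This is at most $\varepsilon_i/2$ when $g\le b$, and $\mathbb P(g>b)\le\beta$. Hence $G_D(E)\le e^{\varepsilon_i/2}G_{D'}(E)+\beta$. Applying Lemma 1 to both datasets,
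$$
Q_D(E)\le e^{\varepsilon_i/2}Q_{D'}(E)+(3+2e^{1/2})\beta\le e^{\varepsilon_i/2}Q_{D'}(E)+\delta .
$$
With (9) and (10), this gives the guarantee $(\varepsilon_i,\delta)$.

### B.4 Risk

If $\Delta(D)=6L$, then $D$ is covered and the test fails with probability $\frac12e^{-3L/2}\le\delta$. By Lemma 1, the output is then within $\delta+2\beta\le2\delta$ in total variation of $\Pi(\bar x_D+Z)$, where $Z\sim N(0,\sigma^2I_d)$.

The squared error is always at most $4$, and projection does not increase the distance to $\mu_P$. Lemma 2 therefore gives
$$
\mathbb E\|\mathcal M_k(D)-\mu_P\|^2\le\mathbb E\|\bar x_D+Z-\mu_P\|^2+12\delta\le\frac q{s^2}+d\sigma^2+12\delta .
$$
Finally, $12\delta\le6/n\le6q/s^2$ and $\sigma^2=16000L/(ss_k)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Outputting $0$ has risk at most $1$. If $\Lambda=sL_k/s_k$ for some $k$, we use $\mathcal M_k$ and Theorem 3. This estimator satisfies the budgets because $\delta_k\le\delta_i$ for $i\le k$.

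Otherwise $\Lambda=d$, and we use the $K$-norm mechanism [11]. It outputs $\bar x_D+Z$, where $Z$ has density proportional to $e^{-s\|z\|/2}$. Record $i$ moves $\bar x_D$ by at most $2\varepsilon_i/s$, so agent $i$ receives the guarantee $(\varepsilon_i,0)$. The norm $\|Z\|$ is Gamma distributed with shape $d$ and scale $2/s$. By (2), the risk is $(q+4d(d+1))/s^2\le(q+8d\Lambda)/s^2$.

### C.2 Two lemmas

Write $[v]$ for the point mass at $v$. The first lemma is a form of group privacy for i.i.d. data, in the spirit of [26], in which the order of the agents matters.

**Lemma 3.** Let $\mathcal M$ satisfy the budgets, and let $0<p<1$ with $p\le\Lambda/(8s)$. Let $P=(1-p)P_0+p[v]$ and $P'=(1-p)P_0+p[v']$, where $P_0$ is a distribution on $\mathbb B$ and $v,v'\in\mathbb B$. Then, for every $E$,
$$
\mathbb P_{D\sim P^n}(\mathcal M(D)\in E)\le e^{2ps}\,\mathbb P_{D\sim (P')^n}(\mathcal M(D)\in E)+p .
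$$

*Proof.* Let $a_i$ be the probability of $E$ when agents $1,\dots,i$ draw from $P'$ and the others draw from $P$. Fix $i\ge1$, and let the agents other than $i$ draw as in $a_i$. Let $y$, $y'$ and $y_0$ be the probabilities of $E$ when record $i$ is $v$, is $v'$, or is drawn from $P_0$, respectively. Then
$$
a_{i-1}=(1-p)y_0+py,\qquad a_i=(1-p)y_0+py'.
$$
Privacy gives $y\le e^{\varepsilon_i}\min\{y_0,y'\}+\delta_i$. Since $\min\{y_0,y'\}\le a_i$ and $e^{\varepsilon_i}-1\le2\varepsilon_i$, we get $y-y'\le2\varepsilon_ia_i+\delta_i$. Hence $a_{i-1}\le e^{2p\varepsilon_i}a_i+p\delta_i$. Iterating,
$$
a_0\le e^{2ps}a_n+p\sum_i\delta_ie^{2ps_i}.
$$
By the definition of $\Lambda$, we have $2ps_i\le L_i/4$. The last sum is thus at most $\sum_i\delta_i^{3/4}\le n^{-1/2}\le1$. ∎

The second lemma is the fingerprinting argument of [12, 27], in a form that allows a large privacy parameter.

**Lemma 4.** Let $\kappa\ge1$, and let $\mathcal A:\mathbb B^N\to\mathbb B$ be $(\kappa/4,p)$-DP. Suppose that $1\le N\le\frac1{12}\sqrt{d/\kappa}$ and $Np\le\frac1{12}$. Then some $v\in\mathbb B^N$, with average $\bar v$, satisfies $\mathbb E\|\mathcal A(v)-\bar v\|^2\ge1/12$.

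*Proof.* Draw $\theta$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $\theta$, draw $v_1,\dots,v_N$ independently from the product distribution on $\{\pm d^{-1/2}\}^d$ with mean $\theta$. Let $T_j=\langle\mathcal A(v),v_j-\theta\rangle$.

Laplace's rule of succession, applied to each coordinate, gives $N\bar v=(N+2)\,\mathbb E[\theta\mid v]$. Also, $\mathbb E\langle\bar v,\theta\rangle=\mathbb E\|\theta\|^2=1/3$. By Cauchy–Schwarz,
$$
\sum_j\mathbb ET_j=2\,\mathbb E\langle\mathcal A(v),\theta\rangle\ge\frac23-\frac2{\sqrt3}\big(\mathbb E\|\mathcal A(v)-\bar v\|^2\big)^{1/2}. \tag{11}
$$

Let $v^{-j}$ be $v$ with its $j$-th entry replaced by $0$. Given $\theta$, the output $\mathcal A(v^{-j})$ is independent of $v_j$. Hoeffding's inequality gives $\mathbb P(\langle\mathcal A(v^{-j}),v_j-\theta\rangle>t)\le e^{-dt^2/2}$ for $t\ge0$. Applying privacy conditionally on $(\theta,v)$, we obtain
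$$
\mathbb P(T_j>t)\le\min\{1,e^{\kappa/4-dt^2/2}\}+p .
$$
Since $T_j\le2$, integrating over $t\in[0,2]$ gives
$$
\mathbb ET_j\le\sqrt{\frac\kappa{2d}}+\sqrt{\frac\pi{2d}}+2p\le2\sqrt{\frac\kappa d}+2p .
$$
Thus $\sum_j\mathbb ET_j\le1/3$. By (11), $\mathbb E\|\mathcal A(v)-\bar v\|^2\ge1/12$ on average over $v$, and hence for some $v$. ∎

### C.3 Lower bound

Let $\mathcal M$ satisfy the budgets, and let $e_1$ be the first basis vector.

**Sampling error.** Consider the two distributions on $\{\pm e_1\}$ with means $\pm ae_1$, where $a=1/(4\sqrt n)$. Their $n$-fold products have Kullback–Leibler divergence at most $3na^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, the first coordinate of the output therefore has the wrong sign with probability at least $1/4$. The risk is at least $a^2/4=1/(64n)$. This bound does not use privacy, and it also holds for $n=1$.

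**Privacy error for $d\ge144$.** Set
$$
\kappa=\min\Big\{\Lambda,\frac d{144}\Big\},\qquad N=\Big\lfloor\tfrac1{12}\sqrt{d/\kappa}\Big\rfloor,\qquad p=\min\Big\{\frac\kappa{8s},\frac1{12N}\Big\}.
$$
Then $\kappa\ge\max\{1,\Lambda/144\}$ and $N\ge\max\{1,\frac1{24}\sqrt{d/\kappa}\}$. For $v\in\mathbb B^N$, let
$$
P_v=(1-Np)[0]+p\sum_{j\le N}[v_j].
$$
This distribution has mean $Np\,\bar v$. Define $\mathcal A(v)=\Pi(\mathcal M(D)/(Np))$, where $D\sim P_v^n$. By Lemma 3, $\mathcal A$ is $(\kappa/4,p)$-DP. By Lemma 4, the risk of $\mathcal M$ is at least
$$
\frac{(Np)^2}{12}\ge\frac1{12}\min\Big\{\frac1{144},\ \frac{d\kappa}{192^2s^2}\Big\}\asymp\min\Big\{1,\frac{d\Lambda}{s^2}\Big\}.
$$

**Privacy error for $d<144$.** Let $p=\min\{1/4,1/(8s)\}$ and $P_\pm=(1-p)[0]+p[\pm e_1]$. Let $E$ be the set of outputs with nonnegative first coordinate. Lemma 3 gives $\mathbb P_+(E)\le e^{1/4}\mathbb P_-(E)+1/4$. So either $\mathbb P_+(E^c)\ge1/4$ or $\mathbb P_-(E)\ge1/4$, and the risk is at least $p^2/4$. Since $1\le d\Lambda\le144^2$, this is again of order $\min\{1,d\Lambda/s^2\}$.

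Taking the larger of the sampling and privacy bounds proves the lower bound.

The two sides of Theorem 2 agree in the stated cases. If the $\varepsilon_i$ are equal, then $q/s^2=1/n$. If $q\le d$, then $q\le d\Lambda$. ∎

## Appendix D. Proof of Theorem 4

**Derivation of (3).** The first formula is Theorem 2. For the second, a retained set $S$ of size $j$ has $\min_{i\in S}\delta_i\le\delta_j$, with equality for $S=[j]$. The best risk for this size is thus the minimax risk for $j$ agents with the common budget $(\varepsilon,\delta_j)$.

For $j\ge2$, Theorem 2 applies because $\delta_j\le j^{-2}$, and it gives a risk of order $\min\{1,R_j\}$. For $j=1$, the risk lies in $[1/64,1]$ and $\min\{1,R_1\}=1$. This proves (3).

It remains to study
$$
\gamma=\frac{\min\{1,R_1,\dots,R_n\}}{\min\{1,R\}},
$$
which equals the gain up to universal constants.

**Upper bound.** If $R\ge1$, then $\gamma\le1$. If $\Lambda=d$, then $R_n\le R$, and again $\gamma\le1$. Otherwise, $R<1$ and $\Lambda=xL_k$ for some $k$, where $x=n/k$. We have four bounds:

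1. $R_k\le x/n+x^2dL_k/(n\varepsilon)^2=xR$, so $\gamma\le x$.
2. $\Lambda\le\min\{d,L_n\}\le\ell$ gives $R_n\le(\ell/\Lambda)R$, so $\gamma\le\ell/(xL_+)$.
3. $\gamma\le1/R\le(n\varepsilon)^2/(dxL_+)$.
4. $\gamma\le nR_n\le1+d\ell/(n\varepsilon^2)$.

Multiplying the first bound by the second gives $\gamma\le\sqrt{\ell/L_+}$. Multiplying the first by the third gives $\gamma\le n\varepsilon/\sqrt{dL_+}$. Together with the fourth, these give $\gamma\le1+\Gamma$.

**Lower bound.** The gain is always at least $1$, so we may assume $\Gamma\ge1$. Then $L_+\le\ell\le d$ and $\Gamma\le n$. Let $k=\lceil n/\Gamma\rceil$, so that $\Gamma/2\le n/k\le\Gamma$. Give $k$ agents the value $\delta_+$ and the others $\delta_-$. Put
$$
U=\frac\Gamma n+\frac{\Gamma^2dL_+}{n^2\varepsilon^2}.
$$
Since $\Lambda\le\Gamma L_+$, we have $R\le U/\Gamma$. We now compare $U$ with each term in the numerator of $\gamma$.

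- Each term of $U$ is at most $1$, so $1\ge U/2$.
- For $j\le k$, we have $R_j\ge R_k\ge U/4$.
- For $j>k$, we have $R_j\ge d\ell/(n\varepsilon)^2$. By the first and third terms in the definition of $\Gamma$, this is at least each term of $U$. So $R_j\ge U/2$.

Therefore $\gamma\ge\Gamma/4$.

**Worst case for fixed $n$.** Multiplying the first two terms in the definition of $\Gamma$ gives
$$
\Gamma^2\le\sqrt{\frac\ell d}\cdot\frac{n\varepsilon}{L_+}\le\frac n{2\ln n}.
$$
Equality holds for $d=n$, $\varepsilon=1$, $\delta_+=n^{-2}$ and $\delta_-=0$, which is Example 1. ∎
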